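# Assume-Admissible Scheduling for Reachability on Binary Graphs: A Short Proof for History-Dependent Tenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In auction-based scheduling, two policies called *tenders* bid for the right to extend a path in a graph. The main theorem of Avni, Mallik, and Sadhukhan states that on graphs of out-degree at most two, any two overlapping reachability objectives have compatible admissible-winning tenders, computable in polynomial time. We give a short, self-contained proof under two conventions. Tenders may read the whole history, as they do in the original proof. Admissibility and winning are judged at a given initial allocation of budgets, which may be any allocation at which our two tenders can be composed. An eleven-vertex graph shows that the original construction fails in this sense, and that no construction can cover all budgets above each tender's own threshold. We do not prove the theorem for the narrower class of tenders in the original formal definitions.

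## 1 Introduction

A plan with two goals can be produced by two separate policies, provided that something decides which of them acts at each step. Avni, Mallik, and Sadhukhan [4] let an auction decide. Each policy is packaged as a *tender*, which owns a budget, and the higher bidder pays the other tender and chooses the next vertex.

Their main result [4, Thm. 5] concerns *binary* graphs, in which no vertex has more than two successors. It says that if some path visits both targets, then there are compatible tenders that are *admissible-winning*: each is undominated, and each reaches its target against every undominated partner.

The proof in [4] reduces to sink targets and deletes the vertices that are hopeless for both tenders. It then bounds the sum of the two thresholds in the remaining graph, and argues by a four-way case analysis that winning strategies there are admissible in the original graph.

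Our proof uses none of these steps. We give Tender 2 slightly more money than it needs to win against an adversary. Every admissible Tender 2 must then win against an adversary, and it has so little to spare that Tender 1 can steer it along any chosen path through both targets. The spare money at most doubles in each round, so a margin of $2^{-m}$ suffices for a path of length $m$. A single lower bound on its bids makes Tender 1 admissible.

**Scope.** Two points of interpretation matter.

1. *What a tender sees.* The formal definitions in [4] let a bid depend only on the current vertex and budget, and a move only on the path so far. However, the introduction of [4] lets bids depend on the history, and the proof of [4, Lem. 3] builds tenders whose bids and moves both depend on the history, budgets included. We use this wider class. Our proof does not establish the theorem for the narrower one.

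2. *The initial budgets.* The outcome of a composition is defined only once the initial budgets are given [4, Def. 3], so we evaluate admissibility and winning at a given allocation. Our tenders work at every allocation that exceeds both of their thresholds. One could instead ask each tender to work at every budget above its own threshold. That statement is false for both classes of tenders (Prop. 1), and the same example exposes a gap in the original proof.

## 2 Preliminaries

**Graphs.** Fix a binary graph $\mathcal G=\langle V,v^0,E\rangle$ with $n$ vertices and initial vertex $v^0$. Sinks carry self-loops. If a vertex has only one successor, we list that successor twice, so that we can always speak of "the other successor". The *random walk* chooses between the two successors by a fair coin.

**Objectives.** For $i\in\{1,2\}$, the objective $\Phi_i$ is to visit a set $T_i\subseteq V$. Targets need not be sinks. The objectives *overlap* if some path from $v^0$ visits both sets.

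## 3 The Scheduling Framework

A *configuration* $\langle v,x\rangle$ consists of a vertex and the budget $x\in[0,1]$ of Tender 1. Tender 2 has budget $1-x$. A *history* is a finite sequence of configurations whose vertices form a path from $v^0$.

**Definition 1 (Tenders and composition).** A *tender* is a triple $\langle\alpha,\beta,\mathbb B\rangle$. At a history $h$ it makes the *offer* $\langle\beta(h),\alpha(h)\rangle$, consisting of a nonnegative bid within its budget and a successor of the current vertex. The number $\mathbb B\in[0,1]$ is its *threshold*.

In the composition $\tau_1\bowtie\tau_2$, offers $\langle b_1,u_1\rangle$ and $\langle b_2,u_2\rangle$ lead from $\langle v,x\rangle$ to $\langle u_1,x-b_1\rangle$ if $b_1\ge b_2$, and to $\langle u_2,x+b_2\rangle$ otherwise. The resulting *play* starts at $\langle v^0,x_0\rangle$. The *allocation* $x_0$ is *legal* if $\mathbb B_1<x_0<1-\mathbb B_2$. The tenders are *compatible* if $\mathbb B_1+\mathbb B_2<1$.

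As in [4], Tender 1 wins ties. We call a tender *restricted* if its bid depends only on the last configuration and its move only on the path.

**Definition 2 (Admissibility).** Fix $x_0\in(0,1)$ and consider the tenders whose thresholds are below their initial budgets. Let $\tau$ and $\tau'$ be two choices of Tender $i$ with equal thresholds. Then $\tau'$ *dominates* $\tau$ if the opponents against which $\tau'$ reaches $T_i$ form a proper superset of those against which $\tau$ does. At $x_0$, the tender $\tau$ is

- *admissible* if no tender dominates it;
- *admissible-winning* if it is admissible and reaches $T_i$ against every admissible opponent;
- *robust* if it reaches $T_i$ against every opponent.

Once $x_0$ is fixed, thresholds do not affect plays, so we omit them for auxiliary tenders.

**Example 1.** Consider the graph with edges

$$
\begin{array}{llll}
v^0\to a,\,e, \qquad & a\to a',\,f, \qquad & a'\to g,\,f, \qquad & f\to g_1,\,g_2,\\
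& e\to e_1,\,e_2, & e_1\to g_1,\,z, & e_2\to g_2,\,z,
\end{array}
$$

sinks $g,g_1,g_2,z$, and targets $T_i=\{g,g_i\}$. For $j=3-i$, the probability $t_i(v)$ that the random walk from $v$ misses $T_i$ is as follows.

| $v$ | $v^0$ | $a$ | $a'$ | $f$ | $e$ | $e_i$ | $e_j$ |
|---|---|---|---|---|---|---|---|
| $t_i(v)$ | $9/16$ | $3/8$ | $1/4$ | $1/2$ | $3/4$ | $1/2$ | $1$ |

By Lem. 1 below, these are the critical budgets against an adversary, so the two tenders cannot both be robust. Take $x_0=3/8$. Tender 2 can be robust, but only by bidding at least $1/8$ and moving to $a$. If Tender 1 bids $0$, it therefore arrives at $a$ with at least $1/2$, and from there it needs no help. △

## 4 Background on Bidding Games

The material in this section is known [10, 3]. We prove it because we need explicit bids and the case of a budget exactly at the critical value.

Fix $i$, and let $t(v)=t_i(v)$ be the probability that the random walk from $v$ never visits $T_i$. Call $v$ *live* if $T_i$ is reachable from it, that is, if $t(v)<1$. The function $t$ is $0$ on $T_i$ and $1$ on vertices that are not live. Outside $T_i$, it is the average of its values at the two successors. These standard hitting equations have a unique solution, so $t$ is computable in polynomial time.

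Call an edge $(v,u)$ *descending* if $t(u)\le t(v)$. Every live $v$ has a descending path to $T_i$. Indeed, suppose that the set $U$ of vertices reachable from $v$ by descending edges misses $T_i$, and let $u$ minimize $t$ on $U$. By averaging, both successors of $u$ are again minimizers in $U$. Hence everything reachable from $u$ lies in $U$, contradicting $t(u)<1$.

For live $v\notin T_i$, fix a shortest descending path to $T_i$. Let $d(v)$ be its length, $v^-$ its second vertex, and $v^+$ the other successor of $v$. If $v$ is not live, name its successors $v^-,v^+$ arbitrarily. Put
$$\Delta(v)=t(v)-t(v^-)=t(v^+)-t(v)\ge0 .$$

**Lemma 1 (Critical budgets).** *Suppose the play is at $v$, has not visited $T_i$, and Tender $i$ has budget $B$.*

*(a) If $B<t(v)$, the opponent keeps the play out of $T_i$ by always offering $\langle\Delta(v),v^+\rangle$.*

*(b) Let $v$ be live. If $B>t(v)$, or if $i=1$ and $B=t(v)$, then Tender $i$ reaches $T_i$ by always offering*
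$$\Big\langle \Delta(v)+\frac{B-t(v)}{2^{d(v)}-1},\ v^-\Big\rangle .$$

*In both offers, $v$ and $B$ denote the current vertex and budget.*

*Proof.* (a) The bid is affordable because $B+\Delta(v)<t(v^+)\le1$. If the opponent wins the bidding, Tender $i$ is at $v^+$ with less than $t(v^+)$. Otherwise Tender $i$ pays at least $\Delta(v)$ and keeps less than $t(v^-)\le t(v^+)$. So the inequality $B<t(v)$ persists, and it cannot hold in $T_i$.

(b) Write the surplus $B-t(v)$ as $\mu(1-2^{-d(v)})$, so that $0\le\mu\le2$. The bid is $\Delta(v)+\mu2^{-d(v)}$, which is at most $B$. Suppose $T_i$ is never reached. A won bidding lowers $d$ by one and leaves $\mu$ unchanged. After a lost bidding the surplus is at least $\mu$, and strictly more if $i=1$. The surplus is therefore positive, the new vertex is live, and the new value of $\mu$ is positive and at least $\mu/(1-2^{-n})$. Since $\mu\le2$, only finitely many biddings are lost. After that $d$ decreases forever, which is impossible. ∎

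## 5 Assume-Admissible Synthesis

### 5.1 Reachability objectives

In this subsection, $t$, $v^\pm$, and "live" refer to $T_1$. For a finite path $\rho$, let $p(\rho)$ be the probability that its extension by the random walk satisfies $\Phi_2$. Thus $p(\rho)=1$ if $\rho$ visits $T_2$, and otherwise $p(\rho)=1-t_2(v)$, where $v$ is the last vertex of $\rho$.

Assume the objectives overlap, and fix a path $\pi=v^0v^1\dots v^m$ with $m\le2n$ that visits both targets. Let $\pi_k=v^0\dots v^k$. For $k<m$, let $w^k$ be the other successor of $v^k$, besides $v^{k+1}$. Define
$$q_k=p(\pi_k)-2^{k-m}.$$
The random walk completes $\pi_k$ to $\pi$ with probability at least $2^{k-m}$, so $q_k\ge0$. Averaging over one step gives
$$2q_k=q_{k+1}+p(\pi_kw^k).\tag{1}$$

**The tender $\tau_2$** has threshold $1-p(\pi_0)$ and follows Lem. 1(b) for $T_2$.

**The tender $\tau_1$** has threshold $q_0$. Consider a history that ends in $\langle v,x\rangle$ with $v$ live, and whose path $\rho$ avoids $T_1$. If $x\ge t(v)$, then $\tau_1$ follows Lem. 1(b). If $x<t(v)$, its *planned offer* is
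$$
\begin{cases}
\big\langle \max\{0,\ p(\pi_kw^k)-x\},\ v^{k+1}\big\rangle & \text{if }\rho=\pi_k\text{ and }x>q_k,\\[2pt]
\langle 0,\ v^-\rangle&\text{otherwise.}
\end{cases}
$$
It makes the planned offer if the planned bid exceeds
$$b^*=x-t(v^-),$$
and it offers $\langle b^*,v^-\rangle$ otherwise. The planned bid is affordable, since (1) gives $p(\pi_kw^k)\le 2q_k<2x$. Intuitively, $b^*$ is the highest price at which $\tau_1$ can buy a sure win.

At all other histories, the two tenders bid $0$ and move arbitrarily.

**Lemma 2 (Steering).** *If $x_0>q_0$, then $\tau_1$ reaches $T_1$ against every Tender 2 that is robust at $x_0$.*

*Proof.* Let $\sigma$ be robust. At every history of the play of $\tau_1\bowtie\sigma$, the following holds:

> $(*)$ No offer of Tender 1 leads, against the offer of $\sigma$, to a path $\rho$ and a budget $x'>p(\rho)$.

Otherwise $\rho$ would avoid $T_2$, and a tender that copies $\tau_1$, makes that offer, and then applies Lem. 1(a) would defeat $\sigma$.

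Suppose the play avoids $T_1$. By Lem. 1(b), it never meets a configuration $\langle v,x\rangle$ with $v$ live and $x\ge t(v)$. We show by induction that after $k$ rounds the path is $\pi_k$ and the budget is $x>q_k$. For $k=m$ this is a contradiction.

The case $k=0$ is the hypothesis. Assume the claim for some $k<m$. Then $v=v^k$ is live, so $x<t(v)$. Put $P=p(\pi_kw^k)$, and let $c$ be the bid of $\sigma$. We have
$$c\ge x-P,$$
since otherwise the offer $\langle c,w^k\rangle$ would win the tie and violate $(*)$.

- *Suppose $\sigma$ wins the bidding.* Since $\tau_1$ bids at least $P-x$, the new budget $x+c$ exceeds $P$. By $(*)$, the move is not to $w^k$, so it is to $v^{k+1}$.
- *Suppose $\tau_1$ wins the bidding.* Its offer is not $\langle b^*,v^-\rangle$, which leads to $\langle v^-,t(v^-)\rangle$. So it makes the planned offer and moves to $v^{k+1}$. Its bid satisfies $\max\{0,P-x\}\ge c\ge x-P$, which forces $P\ge x$. Hence it pays $P-x$.

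In both cases the new budget is at least $2x-P$, which exceeds $q_{k+1}$ by (1). ∎

**Lemma 3 (Admissibility).** *The tender $\tau_1$ is admissible at every $x_0\in(q_0,1)$.*

*Proof.* Suppose $\tau'$ reaches $T_1$ against some $\sigma$ while $\tau_1$ does not. We construct an opponent against which the opposite happens.

Let $h$ be the first history of the two plays at which $\tau_1$ and $\tau'$ make different offers, say $\langle b,u\rangle$ and $\langle b',u'\rangle$. Let $h$ end in $\langle v,x\rangle$. Since $\tau_1$ fails, $h$ avoids $T_1$. Since $\tau'$ succeeds, $v$ is live. By Lem. 1(b), $x<t(v)$. Choose a reply at $h$ as follows.

- *If $x-b'<t(u')$,* bid $0$. The two plays continue to $\langle u,x-b\rangle$ and $\langle u',x-b'\rangle$.
- *Otherwise* $t(u')\le x-b'<t(v)$, so $u'=v^-$ and $b'\le b^*$. The tender $\tau_1$ either offers $\langle b^*,v^-\rangle$ or bids more than $b^*$. As the offers differ, $b'<b$. Also $b^*<t(v^+)-x$, because $x<t(v)$. Offer $\langle c,v^+\rangle$ with
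$$b'<c<\min\{b,\ t(v^+)-x\}.$$
This is affordable since $t(v^+)\le1$. The two plays continue to $\langle u,x-b\rangle$ and $\langle v^+,x+c\rangle$.

In both cases the two new configurations differ, $\tau_1$ has won the bidding, and the budget of $\tau'$ is below the value of $t$ at its new vertex.

Let $\sigma'$ copy $\sigma$ before $h$ and make this reply at $h$. Afterwards it follows Lem. 1(a) on the branch of $\tau'$ and bids $0$ on the branch of $\tau_1$. Then $\tau'$ fails against $\sigma'$, whereas $\tau_1$ wins every bidding from $h$ onward. Until $T_1$ is visited, each move of $\tau_1$ either extends a prefix of $\pi$ or goes to $v^-$. Both kinds lead to live vertices, and the first kind occurs at most $m$ times. So $\tau_1$ reaches $T_1$, and $\tau'$ does not dominate it. ∎

The two lemmas give the theorem.

**Theorem 1 (Assume-admissible synthesis for reachability).** *Let tenders be history-dependent, as in Def. 1. Given a binary graph and two overlapping reachability objectives, one can compute in polynomial time a compatible pair of tenders that are both admissible-winning at every allocation that is legal for the pair.*

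*Proof.* The thresholds of $\tau_1$ and $\tau_2$ sum to $1-2^{-m}$, so the tenders are compatible. Let $x_0$ be legal, that is, $q_0<x_0<p(\pi_0)$.

By Lem. 1(b), $\tau_2$ is robust, and hence admissible-winning. Its policies, with the appropriate threshold, dominate every Tender 2 that is not robust. Thus every admissible Tender 2 is robust, and Lemmas 2 and 3 show that $\tau_1$ is admissible-winning.

The construction solves two linear systems, for $t_1$ and $t_2$, and finds $\pi$ and the descending paths by breadth-first search. All offers are explicit formulas in these data and the current budget. ∎

In particular, the play of $\tau_1\bowtie\tau_2$ visits both targets.

### 5.2 The role of the allocation

The tender $\tau_1$ relies on its partner being rich enough to be robust. More money for Tender 1 can therefore destroy its guarantee. This cannot always be avoided.

**Proposition 1 (A bad allocation).** *In the graph of Ex. 1, neither objective has an admissible-winning tender at $x_0=1/2$. The same holds if all tenders are required to be restricted.*

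*Proof.* Fix $i$ and let $j=3-i$. Let $\sigma$ be the restricted Tender $j$ with the following offers, capped by its budget. It bids $0$ at sinks.

| vertex | $v^0$ | $a$ | $a'$ | $f$ | $e$ | $e_i$ | $e_j$ |
|---|---|---|---|---|---|---|---|
| bid | $3/16$ | $1/8$ | $1/4$ | $1/2$ | $1/4$ | $1/2$ | everything |
| move | $e$ | $f$ | $f$ | $g_j$ | $e_j$ | $z$ | $g_j$ |

While $T_i$ is reachable, these are the offers of Lem. 1(a). Since $1/2<9/16$, no Tender $i$ reaches $T_i$ against $\sigma$. It remains to show that $\sigma$ is admissible. All budgets below are those of Tender $j$.

Suppose $\sigma'$ reaches $T_j$ against some $\tau$ while $\sigma$ does not, and consider the first history at which their offers differ. It does not pass through $a$, since from there a play that avoids $T_i$ ends in $g_j$. It does not end at $e_i$ or a sink, where the outcome for $T_j$ is settled. It does not end at $e_j$, where an offer that defeats $\sigma$ also defeats $\sigma'$. So it ends at $v^0$ or $e$. We build a restricted $\tau'$ against which $\sigma$ succeeds and $\sigma'$ fails.

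*First round.* If the first difference is at $e$, let $\tau'$ copy $\tau$ at $v^0$. Both tenders arrive at $e$ with the same budget $y\ge5/16$. Moreover $y\le3/4$, since with more money $\sigma$ would win both remaining biddings against $\tau$.

If the first difference is at $v^0$, let $\tau'$ offer the move $e$. It bids strictly between the two bids if $\sigma'$ bids less than $3/16$, and bids $0$ otherwise. Then $\sigma$ arrives at $e$ with $y=5/16$. If $\sigma'$ arrives at $a$, it has at most $5/16<3/8$. In that case $\tau'$ applies Lem. 1(a) from $a$ and bids $0$ at $e$ and $e_j$, and we are done. Otherwise $\sigma'$ arrives at $e$ with a budget that is below $3/4$ and differs from $y$.

*Remaining rounds.* Both tenders are now at $e$. Let $\sigma'$ have budget $y'$ and offer $\langle b',u'\rangle$.

- *If $b'<1/4$ or $u'=e_i$,* let $\tau'$ offer $\langle c,e_i\rangle$ at $e$, where $c<1/4$, and also $c>b'$ if $b'<1/4$. Let it bid $0$ at $e_j$. Then $\sigma'$ goes to $e_i$, while $\sigma$ wins both biddings.
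- *Otherwise,* let $\tau'$ bid $0$ in the configuration of $\sigma'$, which then reaches $e_j$ with $y''=y'-b'<1/2$. If $y=y'$, then $\sigma$ reaches $e_j$ with $y-1/4>y''$. If $y\ne y'$, let $\tau'$ offer $\langle1/2,e_j\rangle$ in the configuration of $\sigma$, which then reaches $e_j$ with $13/16>y''$. At $e_j$, let $\tau'$ offer the move $z$, bidding $1/2$ against the budget $y''$ and $0$ against any other. Then $\sigma'$ ends in $z$ and $\sigma$ ends in $g_j$. ∎

**Remark 1.** Every compatible pair contains a tender with threshold below $1/2$. So in this graph there is no compatible pair in which each tender is admissible-winning at all initial budgets above its own threshold.

**Remark 2.** On this graph the construction of [4] deletes $z$ and returns two tenders with threshold $7/16$. The allocation $1/2$ is legal for that pair, but neither tender is admissible-winning there. The gap lies in deleting $z$. The necessary condition in [4, Lem. 1] constrains a tender only while its own target is reachable, so it does not stop Tender $j$ from moving from $e_i$ to $z$. Our construction, with $\pi=v^0aa'g$, returns the thresholds $5/16$ and $9/16$.

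## 6 Related Work

The framework and the statement behind Thm. 1 are due to Avni, Mallik, and Sadhukhan [4]. We know of no other proof of it and no earlier correction. Later work applies auction-based scheduling to richer arenas [2] and to more than two policies [5, 9].

Section 4 follows Lazarus, Loeb, Propp, and Ullman [10], who introduced the critical budgets, their coin-tossing interpretation, and the descending-path argument. Spending the surplus in geometric portions appears in the work of Avni, Henzinger, and Chonev [3]. Winning exactly at the critical budget by means of ties is discussed, for instance, in [1].

Admissibility in games on graphs was studied by Berwanger [7], and assume-admissible synthesis was introduced by Brenguier, Raskin, and Sankur [8]. For finite concurrent games, Basset, Geeraerts, Raskin, and Sankur [6] characterize admissible strategies as those that win when they can, otherwise keep success possible, and play locally undominated moves. Lem. 3 verifies this pattern directly for real-valued bids.

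The closest precedent for selecting an outcome through the initial budgets is due to Meir, Kalai, and Tennenholtz [11]. They show that in binary acyclic bidding games, every Pareto-efficient outcome arises in a subgame-perfect equilibrium for some allocation. Lem. 2 differs in allowing cycles and in holding against every robust partner.

## 7 Conclusion and Future Work

For history-dependent tenders at a given legal allocation, assume-admissible synthesis for reachability on binary graphs follows from making one tender barely robust and letting the other steer it.

Two questions remain. The first is whether Thm. 1 holds for restricted tenders. Our $\tau_1$ consults its budget when moving and the path when bidding, and the auxiliary opponents use the history as well. The second is to characterize the graphs with a compatible pair in which each tender works at all budgets above its own threshold. By Prop. 1, being binary is not enough.
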